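# OPTIMAL VALUE FUNCTIONS OF STABLE LINEAR SEMI-INFINITE PROGRAMS WITH ANY NUMBER OF PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions occur as the optimal value of a linear semi-infinite programming problem (LSIP) whose coefficients depend affinely on a parameter in a compact set $S\subset\mathbb R^k$. Each problem in the family is assumed to satisfy the strong Slater condition and to have a nonempty bounded optimal set, and the directions of perturbation are bounded. Neither the index set nor the finite number of variables is prescribed. For every $k$, these functions are exactly the limits of nested binary maxima and minima of affine functions whose coefficients converge at a geometric rate. They are also exactly the saddle values of minimax problems, convex or not, that are affine in the parameter and have Hölder coefficients on bounded finite-dimensional sets. A third characterization locates their nonlinearity on a countable family of weighted hypersurfaces. An example in two parameters shows that max–min representations of polynomial size at each separate accuracy are not sufficient.

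**1. Introduction.** A linear semi-infinite programming problem in $\mathbb R^n$ has the form

$$\pi:\quad \operatorname{Inf}\ \{c'x\mid a_t'x\ge b_t,\ t\in T\},$$

where $c\ne0_n$, the prime denotes transposition, and $T$ is an arbitrary set. We call $\pi$ *stable* if it satisfies the strong Slater condition and its optimal set is nonempty and bounded. Cánovas, López, Parra, and Todorov [6] showed that, under uniform perturbations of all the coefficients, a stable problem is Hadamard well posed and the optimal value function $\vartheta$ is Lipschitz around it. We ask what else is true of $\vartheta$ there, and we answer by describing all of its finite-dimensional sections.

Let $S\subset\mathbb R^k$ be nonempty and compact. A *stable affine family* over $S$ consists of stable problems $\pi(s)$, $s\in S$, with coefficients

$$c(s)=c^0+\sum_{i=1}^k s_ic^i,\qquad \begin{pmatrix}a_t(s)\\ b_t(s)\end{pmatrix}=\begin{pmatrix}a_t^0\\ b_t^0\end{pmatrix}+\sum_{i=1}^k s_i\begin{pmatrix}a_t^i\\ b_t^i\end{pmatrix},$$

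where the *directions* $(c^i,(a^i_t,b^i_t)_{t\in T})$, $i\ge1$, are bounded. We call $v:S\to\mathbb R$ a *stable value function* if $v(s)=\vartheta(\pi(s))$ for such a family, with some finite $n$ and some $T$.

Let $w$ range over the finite words in the letters $0,1$, and let $|w|$ be its length. A *discounted max–min expansion* of $v$ is a family of affine functions $\ell_w$ such that, for some $C$ and some $\theta\in(0,1)$, the coefficients of $\ell_{w0}-\ell_w$ and $\ell_{w1}-\ell_w$ are bounded by $C\theta^{|w|}$, and

$$v(s)=\lim_m\ \max_{i_1}\min_{i_2}\cdots\max_{i_{2m-1}}\min_{i_{2m}}\ \ell_{i_1i_2\ldots i_{2m}}(s),\qquad s\in S.\tag{1.1}$$

Our main result, Theorem 5.1, states that *the stable value functions are exactly the functions that have a discounted max–min expansion*. Thus an infinite alternation of maxima and minima, with new data at every step, always collapses into one linear program with finitely many variables. The same theorem shows that nonconvex minimax problems with Hölder data on bounded finite-dimensional sets, and without a duality gap, produce no further functions. We do not determine the class obtained when $n$ is fixed.

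Characterizations of this kind are known in other settings. Blair and Jeroslow [4] described the value functions of integer programs as those built from linear functions by a few elementary operations. Continuous piecewise affine functions are the finite max–min combinations of affine ones [10]. Ashkenazi-Golan, Solan, and Zseleva [2] proved that the values of finite games depending polynomially on one parameter are the continuous piecewise rational functions. For semi-infinite programs, the results known to us give necessary properties of $\vartheta$, such as Lipschitz estimates [6], [7] and directional differentiability [11]. Perturbing the left-hand side is difficult even for finite $T$, where optimizing the value over one such parameter is NP-hard [5].

Several of our tools have antecedents. The necessity part of Lemma 3.1 is the usual envelope inequality for saddle points (see [9]). The descent through a max–min formula in Lemmas 2.1 and 3.3 is the argument of Karchmer and Wigderson [8]. The description by hypersurfaces is in the spirit of Zajíček's theorem on the singular sets of convex functions [12]. Lemma 4.1 combines the multiscale sums of Assouad [3] with the area coordinate of the Heisenberg group, and related ordered sets are studied in [1].

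Section 2 fixes the notation. Section 3 leads from programs to expansions, and from expansions to hypersurfaces. Section 4 contains the main step, Theorem 4.3, which handles infinitely many crossing hypersurfaces with finitely many variables. Section 5 gives the characterization and two consequences, and section 6 is devoted to examples.

**2. Preliminaries.** The *strong Slater condition* requires a point $\bar x$, called an *SS element*, and a *slack* $\rho>0$ such that $a_t'\bar x\ge b_t+\rho$ for all $t\in T$. We use two known facts. First, the optimal set mapping is upper semicontinuous at every stable problem [6, Thms. 3.1 and 5.1]. Second, by the nonhomogeneous Farkas lemma [6, sect. 2], if $\vartheta(\pi)$ is finite there are finitely supported $\xi^j:T\to\mathbb R_+$ and scalars $\eta_j\ge0$ with

$$\begin{pmatrix}c\\ \vartheta(\pi)\end{pmatrix}=\lim_j\left\{\sum_{t\in T}\xi^j_t\begin{pmatrix}a_t\\ b_t\end{pmatrix}+\eta_j\begin{pmatrix}0_n\\ -1\end{pmatrix}\right\}.\tag{2.1}$$

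Parameters and Lipschitz constants are measured with $\|\cdot\|_1$, and slopes with $\|\cdot\|_\infty$. We fix $R>0$ such that $S\subset Q_k:=[-R,R]^k$.

Most of our quantities are functions of a pair $(s,r)$ of parameters, which we omit from the notation. We write $\Delta s:=r-s$ and $\Delta f:=f(r)-f(s)$. A real function $f$ is *crossed upwards* if $f(s)<0\le f(r)$, and *crossed downwards* if $f(r)<0\le f(s)$. Its *crossing term* $\chi(f)$ equals $|\Delta f|$ in these two cases and $0$ otherwise. Observe that

$$f(s)\ge0\quad\Longrightarrow\quad f(r)\ge-\chi(f).\tag{2.2}$$

If a bounded mapping $g$ into $\mathbb R^k$, called a *slope field*, has been attached to $f$, the *linearization error* of $f$ is

$$E(f):=\max\{|\Delta f-g(s)'\Delta s|,\ |\Delta f-g(r)'\Delta s|\}.$$

A linear combination of functions receives the same combination of their slope fields. Both $\chi(f)$ and $E(f)$ are symmetric in $(s,r)$.

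LEMMA 2.1. *Let $f$ be obtained from $f_1,\dots,f_N$ by finitely many maxima and minima, and fix $(s,r)$.*

i. *Some $j$ satisfies $f_j(s)\le f(s)$ and $f_j(r)\ge f(r)$. In particular, if $f$ is crossed upwards, so is $f_j$. Moreover, $\chi(f)\le\max_j\chi(f_j)$.*

ii. *If $f(s)=f_i(s)$, then $|\Delta f-\Delta f_i|\le\max_{j,l}\chi(f_j-f_l)$.*

*Proof.* i. Descend through the formula. At each maximum choose an argument that attains it at $r$, and at each minimum one that attains it at $s$. This gives $j$. The bound on $\chi(f)$ follows, after exchanging $s$ and $r$ if necessary.

ii. For $j$ as in i we have $(f_i-f_j)(s)\ge0$. Hence (2.2) gives $f(r)\le f_j(r)\le f_i(r)+\chi(f_i-f_j)$. The lower bound follows by changing the sign of all the functions. □

Given $C>0$ and $\theta\in(0,1)$, a *$(C,\theta)$-tree* on $\mathbb R^k$ is a family of functions $f_w:\mathbb R^k\to\mathbb R$ and vectors $g_w\in\mathbb R^k$, indexed by the binary words, such that:

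- each $f_w$ equals $\max\{f_{w0},f_{w1}\}$ or $\min\{f_{w0},f_{w1}\}$;
- the function $s\mapsto f_w(s)-g_w's$ is $C\theta^{|w|}$-Lipschitz;
- $\|g_\emptyset\|_\infty\le C$, and $\|g_{\bar w}-g_w\|_\infty\le C\theta^{|w|}$ whenever $\bar w$ extends $w$.

We call $f_\emptyset$ a *$(C,\theta)$-root*. Every affine function with slope bounded by $C$ is one. An expansion (1.1) yields a tree: let $g_w$ be the slope of $\ell_w$, and let $f_w$ be the limit of the part of the formula below $w$. This limit exists on all of $\mathbb R^k$, and the Lipschitz bounds hold because maxima and minima preserve them.

A *$(C,\theta)$-wall* is a function $h(s)=\pm s_i-\psi$, where $\psi$ is a $(C,\theta)$-root in the other $k-1$ coordinates. For $k=1$, $\psi$ is a constant. A countable family of positive weights $\lambda_j$ is *admissible* if $\sum_j\lambda_j^p<\infty$ for some $p<\infty$. After rearrangement, such weights satisfy $\lambda_j=O(j^{-\alpha})$ for some $\alpha>0$.

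A *finite-rank kernel* is a finite sum of products $\varphi(s)\tilde\varphi(r)$ of bounded functions. A nonnegative function on $Q_k\times Q_k$ is *controlled* if it is bounded above by $G(s,r)'\Delta s$, where the $k$ components of $G$ are finite-rank kernels. Finite sums and positive multiples of controlled functions are controlled. A controlled function of $k-1$ parameters remains controlled as a function of $k$ parameters.

**3. From programs to walls.** We first isolate the property of $v$ that reflects the finite number of variables.

LEMMA 3.1. *A function $v:S\to\mathbb R$ is a stable value function if and only if there are $d\in\mathbb N$ and bounded mappings $x:S\to\mathbb R^d$ and $H:S\to\mathbb R^{k\times d}$ such that*

$$v(r)-v(s)\ge(r-s)'H(s)x(r),\qquad s,r\in S.\tag{3.1}$$

*In this case the family can be chosen with $T$ compact, with coefficients continuous in $t$, and with only the vectors $a_t$ depending on $s$.*

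*Proof.* Let $v$ come from a stable affine family. Optimal solutions are locally bounded, by upper semicontinuity. An SS element remains one, with half of its slack, at nearby parameters. Since $S$ is compact, there are bounded selections of optimal solutions $x^*(s)$ and of SS elements $\bar x(s)$, the latter with a common slack $\rho$.

Fix $s$ and apply (2.1) to $\pi(s)$. Multiplying by $(\bar x(s)',-1)$ gives

$$\limsup_j\sum_t\xi_t^j\le\frac{c(s)'\bar x(s)-v(s)}{\rho}.$$

Along a subsequence, $\sum_t\xi^j_t(a_t^i,b_t^i)$ therefore converges, for $i=1,\dots,k$, to a vector $(\alpha^i(s),\beta^i(s))$ that is bounded independently of $s$. Now combine the constraints of $\pi(r)$ at $x^*(r)$ with the multipliers $\xi^j$, add $\eta_j\ge0$, and take limits. The result is

$$0\le c(s)'x^*(r)-v(s)+\sum_i(r_i-s_i)\left[\alpha^i(s)'x^*(r)-\beta^i(s)\right].$$

Since $c(s)'x^*(r)=v(r)-\sum_i(r_i-s_i)(c^i)'x^*(r)$, this is (3.1) with $x(r)=(x^*(r),1)$.

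Conversely, assume (3.1). Then $v$ is bounded. Take $M>\sup_r\|x(r)\|_\infty$ and consider, in $\mathbb R^{1+d}$,

$$\pi(s):\quad\operatorname{Inf}\ \{x_0\mid x_0-(s-t)'H(t)x\ge v(t),\ t\in S;\ \ \|x\|_\infty\le M\}.$$

The constraint $t=s$ gives $x_0\ge v(s)$, and $(v(s),x(s))$ is feasible by (3.1). So the optimal value is $v(s)$ and the optimal set is nonempty and bounded. For large $x_0$, the point $(x_0,0_d)$ is an SS element. None of this changes if the first block of constraints is indexed by the closure of $\{(t,v(t),H(t))\mid t\in S\}$, which is compact. □

We call $v$ a *Hölder saddle value* if

$$v(s)=\inf_{x\in X}\sup_{y\in Y}\mathcal L(x,y,s)=\sup_{y\in Y}\inf_{x\in X}\mathcal L(x,y,s),\qquad s\in S,\tag{3.2}$$

where $X$ and $Y$ are nonempty bounded subsets of some $\mathbb R^p$, $\mathcal L$ is affine in $s$, and its $k+1$ coefficients are Hölder continuous on $X\times Y$. No convexity is assumed.

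LEMMA 3.2. *A function satisfying* (3.1) *is a Hölder saddle value, and every Hölder saddle value has a discounted max–min expansion. Moreover, a function satisfying* (3.1) *agrees on $S$ with a $(C,\theta)$-root, where $C$ and $\theta$ depend only on $k$, $R$, $d$, and the bounds for $x$ and $H$.*

*Proof.* Given (3.1), take $X=x(S)$, $Y=\{(t,v(t),H(t))\mid t\in S\}$, and $\mathcal L=v(t)+(s-t)'H(t)x$. The choice $t=s$ makes $\mathcal L=v(s)$ for all $x$. The choice $x=x(s)$ makes $\mathcal L\le v(s)$ for all $t$. So (3.2) holds, with Lipschitz coefficients.

Now assume (3.2), with Hölder exponent $\gamma$. Enclose $X$ and $Y$ in cubes and bisect these repeatedly, cycling through the coordinates. The letters of $w$ in odd positions select halves of $Y$, and those in even positions select halves of $X$. When one half is empty, both letters select the other. This defines nonempty sets $X_w\times Y_w$ of diameter $O(2^{-|w|/2p})$.

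Pick $(x_w,y_w)\in X_w\times Y_w$ and put $\ell_w:=\mathcal L(x_w,y_w,\cdot)$. The coefficients of $\ell_{wi}-\ell_w$ are $O(\theta^{|w|})$, with $\theta=2^{-\gamma/2p}$. For any $y\in Y$, the maximizing letters can always select the half containing $y$. Hence the $m$th term of (1.1) is at least $\sup_y\inf_x\mathcal L-O(\theta^{2m})$. Likewise it is at most $\inf_x\sup_y\mathcal L+O(\theta^{2m})$, and (1.1) follows.

In the situation of (3.1), the dimension $p$, the diameters of $X$ and $Y$, the Lipschitz constants of the coefficients, and the slopes are bounded in terms of the listed quantities. This proves the last assertion. □

LEMMA 3.3. *Let $f$ be a $(C,\theta)$-root on $\mathbb R^k$, $k\ge1$. There are a slope field bounded by $2C$, countably many $(2,\sqrt\theta)$-walls $h_l$, and weights $\mu_l$ such that*

$$\max\{\chi(f),E(f)\}\le\sup_l\mu_l\,\chi(h_l)\qquad\text{and}\qquad\sum_l\mu_l^p\le M,$$

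*where $p$ and $M$ depend only on $C$ and $\theta$.*

*Proof.* Call a word $w$ *steep* if $\|g_w\|_\infty\ge4C\theta^{|w|}$. The empty word is not steep. Let $w$ be steep with no steep proper prefix. Then $\mu:=\|g_w\|_\infty\le5C\theta^{|w|-1}$. Choose the signed coordinate $z=\pm s_i$ in which $g_w$ has component $\mu$, and let $y$ denote the other coordinates.

Let $\bar w$ extend $w$ by $j\ge0$ letters. The components of $g_{\bar w}$ satisfy $3\mu/4\le g^z_{\bar w}\le5\mu/4$ and $\|g^y_{\bar w}\|_\infty\le5\mu/4$, and $f_{\bar w}(s)-g_{\bar w}'s$ is $(\mu\theta^j/4)$-Lipschitz. Thus $f_{\bar w}$ increases in $z$ at a rate between $\mu/2$ and $3\mu/2$. Its zero set is the graph $z=\psi_{\bar w}(y)$ of a $3$-Lipschitz function.

Put $\gamma_{\bar w}:=-g^y_{\bar w}/g^z_{\bar w}$, so that $\|\gamma_{\bar w}\|_\infty\le5/3$. Comparing two points of the graph, we get

$$|\Delta\psi_{\bar w}-\gamma_{\bar w}'\Delta y|\le\frac{\mu\theta^j/4}{3\mu/4}\left(\|\Delta y\|_1+|\Delta\psi_{\bar w}|\right)\le\tfrac43\theta^j\|\Delta y\|_1.$$

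Extending $\bar w$ further changes $\gamma_{\bar w}$ by at most $(1+5/3)\theta^j/3$. Also, $\psi_{\bar w}$ is the minimum or the maximum of $\psi_{\bar w0}$ and $\psi_{\bar w1}$. Hence $h_w:=z-\psi_w$ is a $(2,\theta)$-wall. It has the same sign as $f_w$, and $|f_w|\le\frac32\mu|h_w|$. We claim that

$$\chi(f)\le\sup_w\,8C\theta^{|w|-1}\chi(h_w),\tag{3.3}$$

where $w$ runs over the steep words with no steep proper prefix.

Suppose that $f$ is crossed upwards. The descent of Lemma 2.1 gives an infinite path along which $f_w(s)\le f(s)$ and $f_w(r)\ge f(r)$. If no word on it were steep, we would have $0<\Delta f\le\Delta f_w\le5C\theta^{|w|}\|\Delta s\|_1\to0$. At the first steep word we have $\chi(f)\le\chi(f_w)$, and (3.3) follows.

To estimate $E(f)$, put $d_w:=f_{w0}-f_{w1}$. At each $w$, select the child that attains the maximum or minimum, by a rule depending only on whether $d_w\ge0$. This assigns to $s$ a path $(w_m)$ with $f_{w_m}(s)=f(s)$. Define $g(s):=\lim_mg_{w_m}$.

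The difference $|f_{w_m}(r)-f_{w_{m+1}}(r)|$ vanishes unless $d_{w_m}$ is crossed, and it never exceeds $|d_{w_m}(r)|$. So it is at most $\chi(d_{w_m})$. Since $\Delta f_{w_m}\to g(s)'\Delta s$, telescoping and symmetry give

$$E(f)\le\sum_{m\ge0}\max_{|w|=m}\chi(d_w)\le\frac1{1-\sqrt\theta}\,\sup_w\theta^{-|w|/2}\chi(d_w).$$

Expanding $f_{w0}$ and $f_{w1}$ alternately shows that $\theta^{-|w|}d_w$ is a $(2C,\sqrt\theta)$-root. Apply (3.3) to each of these roots. For each pair $(m,j)$ we obtain at most $2^{m+j}$ walls, with weight $O(\theta^{(m+j)/2})$. These weights, together with those in (3.3), are $p$-summable as soon as $2\theta^{p/2}<1$. □

**4. Control of infinitely many walls.** To return from Lemma 3.3 to Lemma 3.1, we must show that $\sup_l\mu_l\chi(h_l)$ is controlled. The weights need not be summable, and the walls may meet at arbitrarily small angles. Our first tool is a finite-rank kernel that detects an order with a slowly decaying margin.

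LEMMA 4.1. *For every $\beta_0>0$ there are $\beta\in(0,\beta_0]$, a constant $C_K$, and a finite-rank kernel $K$ on $\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}$, with $K(a,b)=-K(b,a)$ and $|K|\le C_K$, such that*:

i. *$K(a,b)\ge2^{-2\beta l}$ if $a$ precedes $b$ lexicographically and they differ within the first $l$ digits*;

ii. *$|K(a,b)-K(a,\tilde b)|\le C_K2^{-\beta l}$ if $b$ and $\tilde b$ agree in the first $l$ digits.*

*Proof.* Choose an integer $q$ with $\beta:=3/q\le\beta_0$. Group the digits of $a$ into blocks of length $q$, read as integers $a_0,a_1,\dots$. Define

$$\Phi(a):=\sum_{i<j}8^{-i-j}\operatorname{sgn}(a_j-a_i),\qquad K_0(a,b):=\sum_{i,j\ge0}8^{-i-j}\operatorname{sgn}(b_j-a_i)+\Phi(a)-\Phi(b).$$

The kernel $K_0$ is skew-symmetric. It has finite rank because the double sum equals

$$\sum_{e=0}^{2^q-1}\Big(\sum_{i:\,a_i=e}8^{-i}\Big)\Big(\sum_j8^{-j}\operatorname{sgn}(b_j-e)\Big).$$

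Let $m$ be the first block in which $a$ and $b$ differ, with $a_m<b_m$. All the terms with $\min\{i,j\}<m$ cancel. The term $i=j=m$ equals $8^{-2m}$. The remaining terms have total absolute value at most $2\cdot8^{-2m}\left((8/7)^2-1\right)=\frac{30}{49}8^{-2m}$. So $K:=3K_0$ satisfies $K(a,b)\ge8^{-2m}=2^{-2\beta qm}$, which gives i. In ii, only terms involving a block of index at least $\lfloor l/q\rfloor$ can change, and their sum is $O(8^{-l/q})$. □

Next we examine finitely many walls. Write $z=s_k$. Let $\mathcal W$ be a finite list of functions $\phi$ of $(s_1,\dots,s_{k-1})$, with slope fields $g_\phi$, that contains the constants $\pm(R+1)$. Let $\mathcal W^*$ be the list of all $(2\phi+\psi)/3$ with $\phi,\psi\in\mathcal W$; it contains $\mathcal W$. Put $h_\phi:=z-\phi$, $\nu_\phi:=(-g_\phi,1)$, and

$$B:=\max_{\phi,\psi\in\mathcal W}\max\{E(\phi),\chi(\phi-\psi)\},\qquad D:=\max_{\phi\in\mathcal W}\chi(h_\phi),\qquad D^*:=\max_{\phi\in\mathcal W^*}\chi(h_\phi).$$

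The quantity $B$ involves only $k-1$ parameters. With the slope field $\nu_\phi$, we have $E(h_\phi)\le B$ for every $\phi\in\mathcal W^*$.

For $s\in Q_k$, let $n(s)$ be the number of members of $\mathcal W$ with $h_\phi(s)\ge0$. Let $\phi^-$ give the smallest nonnegative value $p=h_{\phi^-}(s)$, and let $\phi^+$ give the largest negative value $q=h_{\phi^+}(s)$. We divide the gap between these two graphs into thirds, and define a *zone* $\zeta(s)$, a vector $u(s)$, and a scalar $\sigma(s)$ by Table 4.1.

TABLE 4.1. *The three zones between consecutive graphs.*

| Position of $s$ | $\zeta(s)$ | $u(s)$ | $\sigma(s)$ |
|---|---|---|---|
| $2p+q<0$ | $0$ | $\nu_{\phi^-}(s)$ | $1$ |
| $p+2q<0\le2p+q$ | $1$ | $-\nu_{\phi^-}(s)-\nu_{\phi^+}(s)$ | $-1/2$ |
| $0\le p+2q$ | $2$ | $\nu_{\phi^+}(s)$ | $1$ |

The field $\sigma u$ points upwards, and this makes it detect crossings. The field $u$ acts as the gradient of a continuous zigzag function, and this makes its increments inside a gap easy to bound. The next lemma states both facts. Put $A_s:=\sigma(s)u(s)'\Delta s$ and $A_r:=\sigma(r)u(r)'\Delta s$.

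LEMMA 4.2. *The following statements hold for $s,r\in Q_k$.*

i. *If some $h_\phi$, $\phi\in\mathcal W$, is crossed upwards, then*

$$D\le2(A_s+A_r)+9B\qquad\text{and}\qquad|A_s|+|A_r|\le3(A_s+A_r)+16B.$$

ii. *If $n(s)=n(r)$, then $D\le B$ and $|(\Delta u)'\Delta s|\le6D^*+8B$. If also $\zeta(s)<\zeta(r)$, then some $h_\phi$, $\phi\in\mathcal W^*$, is crossed upwards.*

iii. *The field $V:=\sum_{\phi\in\mathcal W^*}\mathbf 1_{\{h_\phi\ge0\}}\nu_\phi$ satisfies $D^*\le(\Delta V)'\Delta s+2|\mathcal W|^2B$.*

*Proof.* If $\phi,\psi\in\mathcal W$, $h_\phi$ is crossed upwards, and $h_\psi$ is crossed downwards, then

$$\chi(h_\phi)+\chi(h_\psi)=\chi(\phi-\psi)\le B.\tag{4.1}$$

i. Take any $\phi\in\mathcal W$ with $h_\phi$ crossed upwards, and put $d_s:=-h_\phi(s)$ and $d_r:=h_\phi(r)$. Let $\phi^\pm,p,q$ refer to $s$. Let $F$ be $h_{\phi^-}$, $(h_{\phi^-}+h_{\phi^+})/2$, or $h_{\phi^+}$, according as $\zeta(s)$ is $0$, $1$, or $2$. Its slope field at $s$ is $\sigma(s)u(s)$.

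In each zone, $F(s)\le|q|/2\le d_s/2$. Both differences $h_{\phi^\pm}-h_\phi$ are nonnegative at $s$, so (2.2) gives $F(r)\ge d_r-B$. Consequently,

$$A_s\ge\Delta F-B\ge d_r-\tfrac12d_s-2B.$$

In the same way, the function $\tilde F$ selected at $r$ satisfies $\tilde F(r)\ge-d_r/2$ and $\tilde F(s)\le-d_s+B$. Hence

$$A_r\ge d_s-\tfrac12d_r-2B.$$

Adding these inequalities, we get $\chi(h_\phi)=d_s+d_r\le2(A_s+A_r)+8B$. Together with (4.1), this proves the bound on $D$. The negative parts of $A_s$ and $A_r$ add up to at most $\frac12(d_s+d_r)+4B$, and this proves the second bound.

ii. If the counts agree, a crossing in one direction forces a crossing in the other. So (4.1) gives $D\le B$.

Let $n$ be the common count, and let $\phi_{(1)}\le\phi_{(2)}\le\cdots$ be the pointwise order statistics of $\mathcal W$. They are max–min combinations of its members. At both $s$ and $r$ we have $p=z-\phi_{(n)}$ and $q=z-\phi_{(n+1)}$; we regard these formulas as defining functions $p$ and $q$. By Lemma 2.1(ii), each of $u(s)'\Delta s$ and $u(r)'\Delta s$ is within $4B$ of

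$$\Delta p,\qquad-\Delta p-\Delta q,\qquad\text{or}\qquad\Delta q,$$

according to its zone. Consecutive terms in this list differ by $\pm\Delta(2p+q)$ and $\pm\Delta(p+2q)$. Such a difference arises only when the corresponding function is crossed. Therefore

$$|(\Delta u)'\Delta s|\le\chi(2p+q)+\chi(p+2q)+8B.$$

Addition distributes over maxima and minima, so $(2p+q)/3$ and $(p+2q)/3$ are max–min combinations of the $h_\phi$, $\phi\in\mathcal W^*$. Lemma 2.1(i) now yields both remaining assertions.

iii. Consider one summand of $V$ and the four possible pairs of signs of $h_\phi$ at $s$ and $r$. In each case its contribution to $(\Delta V)'\Delta s$ is at least $\chi(h_\phi)-2B$. Summing over $\mathcal W^*$ proves the claim. □

THEOREM 4.3. *Let $k\ge1$, let $(\lambda_j)$ be admissible, and fix $C$ and $\theta$.*

i. *If the $h_j$ are $(C,\theta)$-walls, then $\sup_j\lambda_j\chi(h_j)$ is controlled.*

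ii. *If the $f_j$ are $(C,\theta)$-roots, with the slope fields of Lemma* 3.3, *then $\sup_j\lambda_j\max\{\chi(f_j),E(f_j)\}$ is controlled.*

iii. *With $f_j$ as in* ii, *let each $F_l$ be a finite sum $\sum_ja_{lj}\lambda_jf_j$ with $\sum_j|a_{lj}|\le1$. If $(\mu_l)$ is admissible, then $\sup_l\mu_l\chi(F_l)$ is controlled.*

*Proof.* For a given $k$, statement i implies ii. Indeed, apply Lemma 3.3 to each $f_j$. Its constants are uniform, so the products of the $\lambda_j$ with the resulting weights form an admissible family.

Statement ii implies iii. By ii, one kernel $G$ satisfies $E(F_l)\le G'\Delta s$ for all $l$. Thus $\Delta F_l\ge(g_l(s)-G(s,r))'\Delta s$, where the slope fields $g_l$ are uniformly bounded. This is (3.1) on $Q_k$, with $d$ and the bounds independent of $l$. By Lemma 3.2, the $F_l$ agree on $Q_k$ with roots that have common constants. We then apply ii to these roots.

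For $k=0$, statements ii and iii are trivial. It remains to prove i in dimension $k$, assuming ii and iii in dimension $k-1$ for all constants and weights.

*Step* 1: *Levels.* There are only $2k$ signed coordinates, so we may assume that $h_j=z-\psi_j$ with $z=s_k$. We may also assume that $j$ runs over $\mathbb N$, that $\lambda_j=j^{-\alpha}$ with $\alpha>0$, and that $\psi_1$ and $\psi_2$ are the constants $\pm(R+1)$.

Take $K$ from Lemma 4.1 with $\beta\le\alpha/14$. For an integer $L\ge2$ and a residue $i\in\{0,\dots,L-1\}$, put

$$l_m:=2^{i+mL},\qquad N_m:=2^{l_m},\qquad\varepsilon_m:=N_m^{-\beta},\qquad m\ge1.$$

Below, $M\ge\max\{1,C_K\}$ is a sufficiently large constant that depends only on $C_K$. Since $N_{m+1}=N_m^{2^L}$, we can choose $L$ so large that, for all $i$ and $m$,

$$\varepsilon_1\le\tfrac12\qquad\text{and}\qquad6M\varepsilon_{m+1}\le\varepsilon_m^7N_m^{-2}.\tag{4.2}$$

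Fix $i$. Let $\mathcal W_1$ be the list $\psi_1,\dots,\psi_{N_1}$. Let $\mathcal W_{m+1}$ consist of $\mathcal W_m^*$ together with $\psi_1,\dots,\psi_{N_{m+1}}$. By induction, $|\mathcal W_m|\le2N_m$, and each member of $\mathcal W_m$ is a convex combination of $\psi_1,\dots,\psi_{N_m}$. We attach the subscript $m$ to the objects of Lemma 4.2 formed from $\mathcal W_m$.

It suffices to prove that

$$\sum_m\varepsilon_m^7D_m\quad\text{is controlled}.\tag{4.3}$$

Indeed, if $\sqrt{N_m}<j\le N_m$, then $j^{-\alpha}\chi(h_j)\le\varepsilon_m^7D_m$. As $m$ and the residue $i$ vary, these ranges cover all $j>2^{2^{L-1}}$. For smaller $j$ we have $\chi(h_j)\le D_1$.

*Step* 2: *The terms in $k-1$ parameters.* We claim that

$$\sum_m\varepsilon_mB_m\quad\text{is controlled}.\tag{4.4}$$

For $\phi\in\mathcal W_m$ we have $\varepsilon_m^{1/3}E(\phi)\le\sup_jj^{-\beta/3}E(\psi_j)$, and the right-hand side is controlled by ii. For $\phi,\psi\in\mathcal W_m$, the function $\frac12\varepsilon_m^{1/3}(\phi-\psi)$ is a combination of the functions $j^{-\beta/3}\psi_j$ of the kind allowed in iii. Give it the weight $\varepsilon_m^{1/3}$. These weights are admissible, because there are at most $4N_m^2$ pairs at level $m$. It follows that $\sup_m\varepsilon_m^{2/3}B_m$ is controlled. Since $\sum_m\varepsilon_m^{1/3}<\infty$, (4.4) holds.

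*Step* 3: *The kernel.* Assign to each $s\in Q_k$ a binary sequence $\tau(s)$ as follows. For each $m$, write $\zeta_{m-1}(s)$ in positions $l_m+1,l_m+2$, with $\zeta_0:=0$. Write $n_m(s)$, which is less than $2N_m$, in positions $l_m+3,\dots,2l_m+3$. All the other digits are zero.

Let $\tau_m(s)$ result from replacing the digits after position $2l_m+3$ by zeros. It encodes $(n_1,\zeta_1,\dots,\zeta_{m-1},n_m)(s)$ in lexicographic order, and it agrees with $\tau(s)$ in the first $l_{m+1}$ digits. By Lemma 4.1,

$$|K(a,\tau(s))-K(a,\tau_m(s))|\le C_K\varepsilon_{m+1}\quad\text{for all }a.\tag{4.5}$$

In particular, $|K(\tau_m(s),\tau(s))|\le C_K\varepsilon_{m+1}$.

Next put $\omega:=\sum_j\varepsilon_j\sigma_j$ and $\omega_m:=\sum_{j<m}\varepsilon_j\sigma_j$. These functions are bounded by $1$, the value $\omega_m(s)$ is determined by $\tau_m(s)$, and

$$|\omega-\omega_m-\varepsilon_m\sigma_m|\le2\varepsilon_{m+1}.\tag{4.6}$$

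Define

$$\begin{aligned}G_m(s,r):={}&[\omega(s)-\omega_m(s)]\,K(\tau_m(s),\tau(r))\,u_m(s)\\ &-[\omega(s)-\omega_m(r)]\,K(\tau_m(r),\tau(r))\,u_m(r).\end{aligned}$$

*The infinite sum $G:=\sum_mG_m$ has finite rank.* To see this, write $K(a,b)=\sum_{e=1}^d\varphi_e(a)\tilde\varphi_e(b)$ and $U_m(r):=K(\tau_m(r),\tau(r))u_m(r)$. Then

$$\begin{aligned}G(s,r)={}&\sum_{e=1}^d\Big(\sum_m[\omega(s)-\omega_m(s)]\,\varphi_e(\tau_m(s))\,u_m(s)\Big)\tilde\varphi_e(\tau(r))\\ &-\omega(s)\sum_mU_m(r)+\sum_m\omega_m(r)U_m(r).\end{aligned}$$

The $u_m$ are uniformly bounded, so all these series converge uniformly, by (4.5) and (4.6).

*Step* 4: *The estimate at one level.* The quantity

$$\Sigma_m:=[G_m(s,r)-G_m(r,s)]'\Delta s$$

is symmetric in $(s,r)$. Hence only two cases need to be considered.

Suppose first that $\tau_m(s)$ strictly precedes $\tau_m(r)$, and look at the first entry in which they differ. If it is a count $n_j$, then some $h_\phi$ with $\phi\in\mathcal W_j\subset\mathcal W_m$ is crossed upwards. If it is a zone $\zeta_j$, then $j<m$ and $n_j(s)=n_j(r)$. In that case Lemma 4.2(ii) gives an upward crossing with $\phi\in\mathcal W_j^*\subset\mathcal W_m$. Either way, Lemma 4.2(i) applies at level $m$.

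Put $\kappa:=K(\tau_m(s),\tau_m(r))$. Since $2l_m+3\le3l_m$, we have $\varepsilon_m^6\le\kappa\le M$. By (4.5) and (4.6), the coefficient of $u_m(s)$ in $G_m(s,r)$ is $\varepsilon_m\kappa\sigma_m(s)+O(\varepsilon_{m+1})$, and that of $u_m(r)$ is $O(\varepsilon_{m+1})$. The implied constants depend only on $C_K$. The same holds for $G_m(r,s)$, with $s$ and $r$ exchanged and $-\kappa$ in place of $\kappa$. Therefore

$$\Sigma_m\ge\varepsilon_m\kappa(A_s+A_r)-M\varepsilon_{m+1}(|A_s|+|A_r|).$$

By (4.2), $M\varepsilon_{m+1}\le\varepsilon_m\kappa/6$. Lemma 4.2(i) then gives

$$\Sigma_m\ge\varepsilon_m\kappa\left[\tfrac12(A_s+A_r)-\tfrac83B_m\right]\ge\varepsilon_m\kappa\left[\tfrac14D_m-5B_m\right]\ge\tfrac14\varepsilon_m^7D_m-5M\varepsilon_mB_m.$$

Suppose now that $\tau_m(s)=\tau_m(r)$. Then $\omega_m(s)=\omega_m(r)$, and so

$$G_m(s,r)=-[\omega(s)-\omega_m(s)]\,K(\tau_m(r),\tau(r))\,\Delta u_m.$$

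A similar formula holds for $G_m(r,s)$. Since $n_m(s)=n_m(r)$, Lemma 4.2(ii) and (4.5) give

$$D_m\le B_m\qquad\text{and}\qquad\Sigma_m\ge-M\varepsilon_{m+1}(6D_m^*+8B_m).$$

In both cases, (4.2) leads to

$$\tfrac14\varepsilon_m^7D_m\le\Sigma_m+\varepsilon_mN_m^{-2}D_m^*+5M\varepsilon_mB_m.\tag{4.7}$$

*Step* 5: *Summation.* The field $V:=\sum_m\varepsilon_mN_m^{-2}V_m$ is bounded, because $V_m$ has at most $4N_m^2$ uniformly bounded summands. Sum (4.7) over $m$ and apply Lemma 4.2(iii). This yields

$$\tfrac14\sum_m\varepsilon_m^7D_m\le[G(s,r)-G(r,s)+V(r)-V(s)]'\Delta s+(5M+8)\sum_m\varepsilon_mB_m.$$

The expression in brackets has finite rank, and the last sum is controlled by (4.4). This proves (4.3). □

**5. Optimal value functions.** We can now prove the characterization.

THEOREM 5.1. *Let $S\subset\mathbb R^k$, $k\ge1$, be nonempty and compact, and let $v:S\to\mathbb R$. The following conditions are equivalent*:

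i. *$v$ is the optimal value function of a stable affine family of LSIP problems, in some $\mathbb R^n$*;

ii. *$v$ is a Hölder saddle value*;

iii. *$v$ has a discounted max–min expansion*;

iv. *there are a bounded mapping $g:S\to\mathbb R^k$, admissible weights $\lambda_j$, and walls $h_j$ with common constants $(C,\theta)$ such that*

$$|v(r)-v(s)-g(s)'(r-s)|\le\sup_j\lambda_j\chi(h_j),\qquad s,r\in S.$$

*The family in* i *can be taken with $T$ compact, with coefficients continuous in $t$, and with only the vectors $a_t$ depending on $s$.*

*Proof.* Lemmas 3.1 and 3.2 give i $\Rightarrow$ ii $\Rightarrow$ iii. An expansion yields a tree, so Lemma 3.3 gives iii $\Rightarrow$ iv. If iv holds, Theorem 4.3(i) provides a finite-rank $G$ such that

$$v(r)-v(s)\ge(g(s)-G(s,r))'(r-s),\qquad s,r\in S.$$

This inequality has the form (3.1). Lemma 3.1 gives i and the final assertion. □

The expected optimal value over finitely many scenarios is obtained by placing the programs side by side, and the number of variables then grows with the number of scenarios. The next result shows that finitely many variables can serve for infinitely many scenarios.

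COROLLARY 5.2. *Let $v_1,v_2,\dots$ be the optimal value functions of stable affine families over $S$, all posed in the same $\mathbb R^n$. Suppose that one constant bounds, for every family and every $s\in S$, the objective vector, the directions, some optimal solution, some SS element, and the reciprocal of its slack. If $\sum_j|p_j|^\gamma<\infty$ for some $\gamma\in(0,1)$, then $\sum_jp_jv_j$ is a stable value function.*

*Proof.* The $v_j$ are uniformly bounded. By the proof of Lemma 3.1, they satisfy (3.1) with a common $d$ and common bounds. By Lemma 3.2, they agree on $S$ with roots $f_j$ that have common constants. On $S\times S$,

$$E\Big(\sum_jp_jf_j\Big)\le\Big(\sum_j|p_j|^\gamma\Big)\sup_j|p_j|^{1-\gamma}E(f_j).$$

The right-hand side is controlled by Theorem 4.3(ii), so (3.1) holds for the sum. □

We say that a continuous function has *at most $N$ pieces* if at each point it agrees with one of $N$ given affine functions.

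COROLLARY 5.3. *Let $v:Q_k\to\mathbb R$ and $\alpha>0$. Suppose that for each $N$ there is a function $v_N$ with at most $N$ pieces such that $v-v_N$ has Lipschitz constant $O(N^{-\alpha})$. Then $v$ is a stable value function.*

*Proof.* The function $f_m:=v_{2^{m+1}}-v_{2^m}$ has at most $2^{2m+1}$ pieces and Lipschitz constant $O(2^{-\alpha m})$. By [10], it is a max–min combination of the affine functions with which it agrees on some open set. Their slopes are $O(2^{-\alpha m})$. As slope field of $f_m$ at $s$, take the slope of one of these functions that is active at $s$.

Lemma 2.1(ii) gives $E(f_m)\le\max\chi(\ell-\tilde\ell)$, where the maximum is over the pairs of these affine functions. The functions $2^{\alpha m}(\ell-\tilde\ell)$ are roots with common constants. Give them the weight $2^{-\alpha m/2}$; these weights are admissible. By Theorem 4.3(ii), $\sup_m2^{\alpha m/2}E(f_m)$ is controlled, and hence so is $\sum_mE(f_m)$. Since $\Delta v=\Delta v_1+\sum_{m\ge0}\Delta f_m$ and $v_1$ is affine, (3.1) follows. □

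In particular, every function on $Q_k$ with a Hölder continuous gradient is a stable value function, as one sees by interpolating on regular triangulations.

**6. Examples.** The first two examples show how large the class is. The last two show that natural weakenings of conditions ii and iii in Theorem 5.1 are not sufficient.

EXAMPLE 6.1. *A discounted control game.* For $i,j\in\{0,1\}$, let $U_{ij}:Q_k\to Q_k$ and $\rho_{ij}:Q_k\to\mathbb R$ be affine. For $0<\gamma<1$, let $v$ be the bounded solution of

$$v(s)=\max_i\min_j\{\rho_{ij}(s)+\gamma\,v(U_{ij}s)\}.$$

All compositions of the $U_{ij}$ map $Q_k$ into itself, so their coefficients are uniformly bounded. Iterating the equation therefore gives an expansion (1.1) with $\theta=\sqrt\gamma$. Thus $v$ is the optimal value function of a single stable affine family with finitely many variables.

EXAMPLE 6.2. *Admissibility is the exact condition on the weights.* Let $P_1,P_2,\dots\subset Q_k$ be disjoint cubes of arbitrary sizes and orientations. Let $(\lambda_j)$ be positive and nonincreasing. With $d$ the Euclidean distance, put

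$$v(s):=\sum_j\lambda_j\,d(s,\mathbb R^k\setminus P_j).$$

This function is Lipschitz. It is a stable value function if and only if $(\lambda_j)$ is admissible.

Sufficiency follows from Corollary 5.3. The $N$th partial sum has at most $2kN+1$ pieces, and the remainder has Lipschitz constant $O(\lambda_N)$.

For necessity, assume (3.1). Let $s$ and $r$ be the centers of two of the first $N$ cubes, with $v(s)\le v(r)$. For $0<\eta<1$, apply (3.1) to the pairs $(s,s+\eta\Delta s)$ and $(r,s+\eta\Delta s)$. Averaging with weights $1-\eta$ and $\eta$ gives

$$v(s+\eta\Delta s)-v(s)\ge-\eta M\|H(r)-H(s)\|\,\|\Delta s\|_1$$

for a constant $M$. For small $\eta$, the left-hand side is at most $-\eta\lambda_N\|\Delta s\|_1/k$. So the values of the bounded mapping $H$ at the $N$ centers are $\lambda_N/(kM)$-separated. This forces $N=O(\lambda_N^{-kd})$, where $d$ is the dimension in (3.1), and the weights are admissible.

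EXAMPLE 6.3. *The second equality in* (3.2) *is needed.* Every $1$-Lipschitz function $v$ on $Q_k$ satisfies

$$v(s)=\min_{x\in Q_k}\ \max_{\|y\|_\infty\le1}\{v(x)+y'(s-x)\},$$

and the coefficients here are Lipschitz. By Example 6.2, some of these functions are not stable value functions.

EXAMPLE 6.4. *Representations at separate accuracies do not suffice.* Call a function *$\varepsilon$-affine* if it differs from an affine function by an $\varepsilon$-Lipschitz one. Truncating a tree shows that, for each $\varepsilon>0$, a stable value function is a max–min combination of a number of $\varepsilon$-affine functions that is polynomial in $1/\varepsilon$. We show that the converse fails for $k=2$.

For $m\ge2$, put $\eta_m:=8^{-m}$ and $J_m:=m2^m$. The $m$th *cluster* consists of the *centers*

$$a=\left(2^{-m}+j\eta_m,\ \ \eta_m m^{-2}\,(j\bmod m)\right),\qquad0\le j<J_m.$$

It lies on $m$ horizontal rows, and it splits into $2^m$ *blocks* of $m$ consecutive centers. On $[-1,1]^2$, let $v$ be the sum, over all the centers, of the functions

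$$\max\left\{0,\ J_m^{-1}\left(\eta_m/4-|s_1-a_1|\right)-|s_2-a_2|\right\}.$$

The supports of these summands have disjoint projections on the first axis.

Fix $N$, and consider any group of summands with $J_m\ge N$. Suppose that their centers lie on the graph of an $O(1/N)$-Lipschitz function $\psi$ that is constant on each of their projections. Their sum is then $\max\{0,\varphi(s_1)-|s_2-\psi(s_1)|\}$, where $\varphi$ is $(1/N)$-Lipschitz. This is a max–min combination of three $O(1/N)$-affine functions.

All the clusters with $m\ge N$ together form one such group. A cluster with $m<N\le J_m$ forms $m$ such groups, one for each row. Each remaining cluster has fewer than $N$ summands, and each summand has five pieces. Hence $v$ is a max–min combination of $O(N^2)$ functions that are $O(1/N)$-affine.

Suppose that condition iv of Theorem 5.1 holds. At a center $a$, the function $v$ decreases at rate $1$ in both vertical directions. So for each small $\delta>0$, one of the points $a\pm(0,\delta)$ gives an error of at least $\delta$ in iv. The walls have a common Lipschitz constant $\Lambda$, and therefore some wall of weight at least $1/(2\Lambda)$ vanishes within distance $\delta$ of $a$. There are only finitely many such walls, say $W$. Letting $\delta\to0$, we see that every center lies in the zero set of one of them.

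Chords within the $m$th cluster have slope at most $1/m$ in absolute value. So, for large $m$, a zero set $\pm s_1=\psi(s_2)$ contains at most one center of that cluster.

Now consider a zero set $\pm s_2=\psi(s_1)$. By Lemma 3.3 in one variable, the line splits into $O(m^{2p})$ intervals on each of which $E(\psi)\le|\Delta s_1|/(4m^2)$. Over such an interval, chords with a common endpoint have slopes differing by at most $1/(2m^2)$. Two centers in one block determine the slope $1/m^2$. Centers more than $2m\eta_m$ apart horizontally determine a slope smaller than $1/(2m^2)$. Hence, over each interval, the zero set contains either at most $4m+1$ centers of the cluster, or at most one from each block.

The $W$ zero sets therefore contain at most $W\left(2^m+O(m^{2p+1})\right)$ of the $m2^m$ centers of the $m$th cluster. This is a contradiction for large $m$, so $v$ is not a stable value function.
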